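\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,xfrac}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Sys}{\mathfrak S}
\newcommand{\Xs}{\mathcal S}
\newcommand{\Us}{\mathcal U}
\newcommand{\Xh}{\widehat{\mathcal S}}
\newcommand{\xh}{\widehat{s}}
\newcommand{\Fo}{\overline{F}}
\newcommand{\Fu}{\underline{F}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\W}{\mathsf{WinDom}}
\newcommand{\p}[1]{\mathit{Player}~#1}
\newcommand{\twohalf}{2\sfrac{1}{2}}
\newcommand{\parity}{\mathit{Parity}(\mathcal P)}

\makeatletter
\def\ps@pprintTitle{\let\@oddhead\@empty\let\@evenhead\@empty
\let\@oddfoot\@empty\let\@evenfoot\@empty}
\makeatother

\begin{document}

\begin{frontmatter}

\title{A Short Soundness Proof for Parity Game Abstractions\\
of Stochastic Systems via Last Exits}
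\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider discrete-time controlled Markov processes with a Borel state space,
finitely many inputs, and a parity specification. From a finite partition of the
state space that respects the priorities, Majumdar, Mallik, Schmuck, and
Soudjani construct a $\twohalf$-player game. Their main theorem says that a
deterministic memoryless strategy which wins this game almost surely also
enforces the specification almost surely on the process. We give a short,
self-contained proof of this theorem in its full generality. We show that
\textbf{(I)} almost every path of the process is \emph{fair}, and
\textbf{(II)} every fair path satisfies the specification. For \textbf{(II)},
we test the winning strategy against an adversary who repeats, in each cell of
the partition, the \emph{last exit} taken by a finite prefix of the path. Both
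parts use the same lemma, and the only limit theorem needed is the first
Borel--Cantelli lemma.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A controlled Markov process (CMP) describes a system whose next state is drawn
at random, with a law that depends on the current state and a control input.
When the state space is continuous, controllers for temporal specifications are
often computed on a finite abstraction. Such a method needs a \emph{soundness}
theorem, which carries the guarantee from the abstraction back to the system.

\citet{MMSS24} developed a method of this kind for the almost sure satisfaction
of parity specifications. They cut the state space into finitely many cells.
For each cell and input they record two sets of successor cells: a set $\Fo$
containing all cells that can be entered, and a set $\Fu$ of cells that are
entered with probability bounded away from zero. These sets define a finite
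game between a controller, an adversary, and a random player. Their main result
(Thm.~4.7 in the arXiv version) is that a deterministic memoryless almost sure
winning strategy of the controller remains almost sure winning on the CMP.

The original proof has six steps, with four lemmas and two propositions. It
splits the parity condition into safety and reachability conditions, once for
the CMP and once for the game. Safety is then transferred using results on
non-stochastic abstractions, and reachability by induction over a ranking
function.

In this paper we prove the same theorem, under the same assumptions, by looking
at one path at a time.
\begin{enumerate}
\item[\textbf{(I)}] Almost every path of the CMP is \emph{fair}: it moves along
$\Fo$, and the set $I$ of cells that it visits infinitely often is closed under
$\Fu$.
\item[\textbf{(II)}] Every fair path satisfies the specification. To see this,
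stop the path at a late visit to a cell $c$ of highest priority in $I$. In each
cell, let the adversary add to $\Fu$ the successor through which the stopped
path \emph{last} left that cell. With positive probability, the game then ends
up in $I$ and visits $c$ infinitely often. As the controller wins almost
surely, the priority of $c$ is even.
\end{enumerate}
The specification is not decomposed, there is no ranking function, and no
result on games or abstractions is invoked. The whole proof is in
Sec.~\ref{sec:proof}; Sec.~\ref{sec:systems} and~\ref{sec:abstraction} only
recall the definitions and the statement.

\smallskip
\noindent\textbf{Related Work.}
The maps $\Fo$ and $\Fu$ were used for B\"uchi specifications by \citet{MMS20},
whose Prop.~4.4 is a precursor of our Lem.~\ref{lem:rec}. The parity theorem
was announced by \citet{MMSS21} and proved by \citet[Sec.~5]{MMSS24}. We know
of no other written proof.

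That random behavior is almost surely fair is classical. Recently,
\citet[Thm.~3.3]{NASS26} proved a version for continuous systems with additive
noise, using L\'evy's conditional Borel--Cantelli lemma. For finite games,
\citet[Sec.~5]{BMMSS23} showed that almost sure winning coincides with winning
against a fair adversary, and \citet{ADR20} pass from one fair losing trace to
a losing event of positive probability for reachability goals in finite
planning domains. One could try to obtain the theorem by combining such
results. Besides their proofs, this would require lifting a path of the CMP to
a run that is fair at every random vertex of the game, although the path does
not specify any random vertices. We need neither the lifting nor the
equivalence of the two kinds of games.

Our argument is closest to the \emph{end component} analysis of finite Markov
decision processes \citep{CY95,dA97}, from which we take the idea of studying
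the set $I$. Steering towards one state of highest priority without memory is
also a standard idea there \citep[see][]{CdAH04}. A proof along these lines
would extend $I$ to an end component, combine a strategy that reaches it with
one that stays in it, and apply the recurrence theory of finite Markov chains.
Here the last-exit rule provides both strategies in one formula, and the lemma
already proved for \textbf{(I)} provides the recurrence. The fact behind the
rule is well known: the last exits of a finite walk lead to its endpoint. It
underlies the BEST theorem on Eulerian circuits and a proof of the Markov chain
tree theorem \citep[see][]{AT89,HLT21}. Our contribution is to put these ideas
together into a direct proof of the soundness theorem.

\section{Stochastic Systems}\label{sec:systems}

\subsection{Preliminaries}

Superscripts denote time, which ranges over $\mathbb N=\{0,1,\ldots\}$. For an
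infinite sequence $x=x^0x^1\ldots$ over a finite set, $\Inf(x)$ is the set of
elements that occur infinitely often in $x$. This set is nonempty, and it
contains $x^n$ for all large $n$. We use the first Borel--Cantelli lemma: if
events $A_n$ satisfy $\sum_n P(A_n)<\infty$, then almost surely only finitely
many of them occur.

\subsection{Controlled Markov Processes}

A \emph{CMP} $\Sys=(\Xs,\Us,T)$ consists of a Borel space $\Xs$ of states, a
finite set $\Us$ of inputs, and a stochastic kernel $T(\cdot\mid s,u)$ on
$\Xs$. A \emph{policy} is a universally measurable map $\rho\colon\Xs\to\Us$.
We write $P_s^\rho$ for the law of the path $s^0s^1\ldots$ with $s^0=s$ in
which, given $s^0,\ldots,s^n$, the state $s^{n+1}$ has distribution
$T(\cdot\mid s^n,\rho(s^n))$.

\subsection{Parity Specifications}

Let $\mathcal P=\langle B_1,\ldots,B_\ell\rangle$ be a partition of $\Xs$ into
possibly empty Borel sets. The states in $B_i$ have \emph{priority} $i$. A path
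satisfies $\parity$ if the highest priority that occurs infinitely often on it
is even. The \emph{almost sure winning region} of a policy $\rho$ is
\[
  \W(\Sys,\rho):=\{s\in\Xs \mid P_s^\rho(\parity)=1\}.
\]

\section{Abstraction-Based Synthesis}\label{sec:abstraction}

The constructions in this section are those of \citet[Sec.~4]{MMSS24}.

\subsection{Abstraction: From the CMP to a Game}

\noindent\textbf{Cells.}
Let $\Xh$ be a finite partition of $\Xs$ into nonempty Borel sets, called
\emph{cells}. Each cell is assumed to lie inside one $B_i$, and it inherits the
priority $i$. We write $Q(s)$ for the cell containing $s$. A sequence $x$ of
cells is \emph{winning} if the highest priority in $\Inf(x)$ is even. Thus a
path $s^0s^1\ldots$ satisfies $\parity$ exactly when $Q(s^0)Q(s^1)\ldots$ is
winning.

\smallskip
\noindent\textbf{Transitions.}
Let $\Fo,\Fu\colon\Xh\times\Us\to2^{\Xh}$ be any maps such that
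\begin{subequations}
\begin{align}
 \Fo(a,u)&\supseteq\{b\in\Xh\mid\exists s\in a\,.\;T(b\mid s,u)>0\},
 \label{eq:over}\\
 \Fu(a,u)&\subseteq\{b\in\Xh\mid\exists\varepsilon>0\,.\;\forall s\in a\,.\;
 T(b\mid s,u)\ge\varepsilon\}.\label{eq:under}
\end{align}
\end{subequations}
Since cells are nonempty, $\Fo(a,u)$ is nonempty and contains $\Fu(a,u)$.

\begin{definition}[Abstract game]\label{def:game}
The $\twohalf$-player game $\mathcal G$ is played in rounds. A round starts at
a cell $a$ and has three moves:
\begin{itemize}
\item $\p0$ picks $u\in\Us$ and moves to the vertex $(a,u)$;
\item $\p1$ moves to a random vertex, which is a set $D$ of cells with
$\Fu(a,u)\subseteq D\subseteq\Fo(a,u)$ and $1\le|D|\le|\Fu(a,u)|+1$;
\item the cell for the next round is drawn uniformly from $D$.
\end{itemize}
\end{definition}

In particular, $\Fu(a,u)\cup\{b\}$ is a legal move of $\p1$ for every
$b\in\Fo(a,u)$. This includes the cases $b\in\Fu(a,u)$ and
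$\Fu(a,u)=\emptyset$.

\smallskip
\noindent\textbf{Strategies.}
In general, a strategy may randomize and depend on the history. It is
\emph{deterministic memoryless} if it prescribes one fixed move at each vertex
of its player. A strategy $\pi_0$ of $\p0$ is \emph{almost sure winning} from a
cell $\xh$ if, against every strategy $\pi_1$ of $\p1$, the sequence of cells
of the game started at $\xh$ is winning with probability one.

\subsection{Controller Refinement}

A deterministic memoryless strategy $\pi_0$ of $\p0$ assigns an input $u_a$ to
each cell $a$. Its \emph{refinement} is the policy $\rho(s):=u_{Q(s)}$. We can
now state the theorem that we prove in Sec.~\ref{sec:proof}.

\begin{theorem}[{\citealp[Thm.~4.7]{MMSS24}}]\label{thm:main}
Consider a CMP $\Sys$, a specification $\parity$, and an abstract game
$\mathcal G$ as in Def.~\ref{def:game}. If a deterministic memoryless strategy
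$\pi_0$ of $\p0$ is almost sure winning from the cell $\xh$, then its
refinement $\rho$ satisfies $\xh\subseteq\W(\Sys,\rho)$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\noindent\textbf{Proof outline.}
Abbreviate $\Fo(a):=\Fo(a,u_a)$ and $\Fu(a):=\Fu(a,u_a)$. Call a sequence $x$
of cells \emph{fair} if $x^0=\xh$ and
\begin{align}
 x^{n+1}&\in\Fo(x^n) &&\text{for all } n\in\mathbb N,\label{eq:fair1}\\
 \Fu(a)&\subseteq\Inf(x) &&\text{for all } a\in\Inf(x).\label{eq:fair2}
\end{align}
We show that the CMP produces a fair sequence almost surely (\textbf{Step 1}).
We then turn an arbitrary fair sequence into a strategy of $\p1$
(\textbf{Step 2}), and use this strategy to show that the sequence is winning
(\textbf{Step 3}).

\smallskip
\noindent\textbf{Step 1: Almost every path is fair.}
The following standard fact is used here and again in Step~3.

\begin{lemma}\label{lem:rec}
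Let $X=X^0X^1\ldots$ be a random sequence of cells, let $a,b\in\Xh$, and let
$\varepsilon>0$. Suppose that, for every $n$,
$P(X^{n+1}=b\mid X^0,\ldots,X^n)\ge\varepsilon$ almost surely on the event
$\{X^n=a\}$. Then, almost surely, $a\in\Inf(X)$ implies $b\in\Inf(X)$.
\end{lemma}

\begin{proof}
Fix $m\in\mathbb N$. For $n\ge m$, let $A_n$ be the event that $X^n=a$ and
$X^k\ne b$ for all $m<k\le n$. On $A_n\cap\{X^{n+1}=b\}$, the first visit to
$b$ after time $m$ happens at time $n+1$. These events are therefore disjoint,
and
\[
 \varepsilon\sum_{n\ge m}P(A_n)\le\sum_{n\ge m}P(A_n\cap\{X^{n+1}=b\})\le1 .
\]
So almost surely only finitely many $A_n$ occur. If $a\in\Inf(X)$ and $b$ is
not visited after time $m$, then infinitely many $A_n$ occur; hence this event
has probability zero. Take the union over $m$.
\end{proof}

Fix $s\in\xh$, and put $X^n:=Q(s^n)$ under $P_s^\rho$. On $\{X^n=a\}$ we have
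\[
 P_s^\rho(X^{n+1}=b\mid s^0,\ldots,s^n)=T(b\mid s^n,u_a).
\]
For $b\notin\Fo(a)$, this is zero by \eqref{eq:over}, so $X$ satisfies
\eqref{eq:fair1} almost surely. For $b\in\Fu(a)$, it is at least a constant
$\varepsilon_{a,b}>0$ by \eqref{eq:under}, and the bound persists when we
condition only on $X^0,\ldots,X^n$. Applying Lem.~\ref{lem:rec} to these
finitely many pairs $(a,b)$ gives \eqref{eq:fair2} almost surely. Thus $X$ is
almost surely fair, and it remains to show that \emph{every fair sequence is
winning}.

\smallskip
\noindent\textbf{Step 2: The last-exit strategy.}
Fix a fair sequence $x$. Let $I:=\Inf(x)$, and let $c$ be a cell of highest
priority in $I$. Choose $N$ with $x^n\in I$ for all $n\ge N$. Then choose $M>N$
such that $x^M=c$ and every cell of $I$ occurs among $x^N,\ldots,x^{M-1}$. For
each $a\in\{x^0,\ldots,x^{M-1}\}$, define
\begin{equation}\label{eq:exit}
 t(a):=\max\{k<M\mid x^k=a\},\qquad D(a):=\Fu(a)\cup\{x^{t(a)+1}\}.
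\end{equation}
By \eqref{eq:fair1}, $D(a)$ is a legal move at $(a,u_a)$. For every other cell
$a$, let $D(a)$ be any legal move at $(a,u_a)$. Let $\pi_1$ be a deterministic
memoryless strategy that plays $D(a)$ at $(a,u_a)$ for all $a$.

Draw an \emph{edge} from $a$ to each cell of $D(a)$. The resulting graph has
two properties.
\begin{enumerate}
\item[(A)] \emph{No edge leaves $I$.} Let $a\in I$. Then $\Fu(a)\subseteq I$ by
\eqref{eq:fair2}, and $x^{t(a)+1}\in I$ because $t(a)\ge N$.
\item[(B)] \emph{The cell $c$ is reachable from $\xh$ and from every cell of
$I$.} All these cells occur among $x^0,\ldots,x^M$. For $k<M$ there is an edge
from $x^k$ to $x^j$, where $j=t(x^k)+1$ satisfies $k<j\le M$. Following such
edges increases the index until we arrive at $x^M=c$.
\end{enumerate}

\noindent\textbf{Step 3: Every fair sequence is winning.}
Play $\pi_0$ against $\pi_1$ from $\xh$. The sequence $Y$ of cells is a Markov
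chain that moves from $a$ to a uniformly chosen element of $D(a)$. By (B), it
visits $c$ with positive probability. Moreover, each of the following holds
almost surely:
\begin{enumerate}
\item[(i)] $Y$ moves only along edges;
\item[(ii)] no edge leaves $\Inf(Y)$, by Lem.~\ref{lem:rec} with
$\varepsilon=1/|\Xh|$;
\item[(iii)] $Y$ is winning, by the assumption on $\pi_0$.
\end{enumerate}
Hence some outcome $y$ of $Y$ visits $c$ and satisfies (i)--(iii). By (i) and
(A), $y$ stays in $I$ after visiting $c$, so $\Inf(y)$ is a nonempty subset of
$I$. By (B) and (ii), this subset contains $c$:
\begin{equation}\label{eq:sandwich}
 c\in\Inf(y)\subseteq I=\Inf(x).
\end{equation}
Therefore the highest priority in both $\Inf(y)$ and $\Inf(x)$ is that of $c$.
It is even by (iii), so $x$ is winning. Together with Step~1, this gives
$P_s^\rho(\parity)=1$ for every $s\in\xh$.\qed

\begin{remark}
Times of last visits are not stopping times. This causes no difficulty, because
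$x$ is a fixed sequence in Steps~2 and~3. The numbers $N$, $M$, and $t(a)$ are
constants, $\pi_1$ is an ordinary strategy, and we never condition the CMP on
any of them.
\end{remark}

\section{Illustrative Example}

We show on a small example why \eqref{eq:exit} uses the \emph{last} exit. Take
one input and three cells $a,b,c$ with priorities $2,2,3$, and let
\begin{align*}
 \Fo(a)&=\{a,b\}, & \Fo(b)&=\{b,c\}, & \Fo(c)&=\{b\},\\
 \Fu(a)&=\emptyset, & \Fu(b)&=\{b\}, & \Fu(c)&=\{b\}.
\end{align*}
For $\xh=a$, the sequence $x=aa(bbc)^\omega$ is fair but not winning, so Step~2
must yield a strategy that defeats $\p0$. With $N=2$ and $M=7$, the prefix
$x^0\ldots x^M$ is $aabbcbbc$. We find $t(a)=1$, $t(b)=6$, and $t(c)=4$, which
gives
\[
 D(a)=\{b\},\qquad D(b)=\{b,c\},\qquad D(c)=\{b\}.
\]
The resulting chain visits $c$ infinitely often almost surely, and $\p0$ loses.
Copying the \emph{first} exits would instead give $D(a)=\{a\}$ and
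$D(b)=\{b\}$. Either of these two moves keeps the game away from $c$ forever
and lets $\p0$ win.

\section{Conclusions}

We proved the soundness theorem of \citet{MMSS24} from one recurrence lemma and
one explicit strategy of the adversary. Each assumption has a single role.
Condition \eqref{eq:over} makes the last exits legal moves, condition
\eqref{eq:under} keeps the random player inside $I$, and the parity condition
is needed only to choose $c$ and to draw the conclusion from
\eqref{eq:sandwich}. The argument is independent of how the winning strategy is
computed, so it applies to any solver that returns a deterministic memoryless
one.

\end{document}
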